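\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\Wc}{\overrightarrow{\mathcal{W}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Wasserstein correlation via two-point matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\pi$ be the law of a pair of random elements of a Polish space. Wiesel proved that the Wasserstein correlation of $\pi$ lies in $[0,1]$, and that the two extreme values characterise independence and functional dependence. We derive this theorem from one explicit coupling: draw two points from each of two measures and match them in the cheaper way. The proof needs no cyclical monotonicity, no duality and no optimal plans, and it gives the upper bound with a remainder term. We also treat consistency of plug-in estimators on general Polish spaces.
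\end{abstract}

\maketitle

\section{Introduction}

Suppose that we observe independent copies of a pair $(X,Y)$ and want to summarise in one number how far $X$ determines $Y$. Chatterjee \cite{Cha} asked for a simple statistic whose limit is zero exactly under independence and one exactly under functional dependence. Real-valued $Y$ are treated in \cite{Cha}, and kernel constructions on more general spaces in \cite{DGS}. For arbitrary Polish spaces, Wiesel \cite{Wie} proposed the mean Wasserstein distance between the conditional and the unconditional law of $Y$, suitably normalised. His main theorem \cite[Theorem 2.2]{Wie} says that this quantity has the required extreme cases. It has since been placed in broader frameworks \cite{NSM,BFPS,BFGPS}; see \cite{CL} for a survey.

The substantial part of the theorem is that the value one forces $Y$ to be a function of $X$. For this one must show that certain product couplings are not optimal, which \cite{Wie} deduces from the structure theory of optimal transport. In this article we write down a cheaper coupling instead. The same formula works for all pairs of measures and has no parameters. Computing its cost gives the upper bound and the necessary condition for equality in one step.

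\section{Notation and main results}\label{sec:main}

Throughout, $\X$ is a Polish space, $d$ is a metric inducing its topology, and $\Prob(\X)$ is the set of Borel probability measures on $\X$. We write $\Pi(\rho,\nu)$ for the couplings of $\rho,\nu\in\Prob(\X)$ and set
\[
\W(\rho,\nu)=\inf_{\gamma\in\Pi(\rho,\nu)}\int d(y,z)\,\gamma(dy,dz).
\]
The support $\supp\nu$ consists of the points all of whose open neighbourhoods have positive $\nu$-mass. It has full measure because $\X$ has a countable base. A coupling $\pi\in\Pi(\mu,\nu)$ disintegrates as $\pi(dx,dy)=\mu(dx)\,\pi_x(dy)$, with a $\mu$-a.s.\ unique Borel kernel $x\mapsto\pi_x$.

\begin{definition}[\cite{Wie}]
The \emph{Wasserstein correlation} of $\pi\in\Pi(\mu,\nu)$ is $\Wc(\pi):=A(\pi)/D(\pi)$, where
\[
A(\pi):=\int\W(\pi_x,\nu)\,\mu(dx),\qquad D(\pi):=\int d(y,z)\,\nu(dy)\,\nu(dz).
\]
\end{definition}

For the quotient to be meaningful we assume $0<D(\pi)<\infty$. Equivalently, $\nu$ has a finite first moment and is not a Dirac mass. Our aim is a direct proof of the following result.

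\begin{theorem}[{\cite[Theorem 2.2]{Wie}}]\label{thm:main}
Let $\pi\in\Pi(\mu,\nu)$. Then:
\begin{enumerate}[(i)]
\item $0\le\Wc(\pi)\le1$.
\item $\Wc(\pi)=0$ exactly when $\pi=\mu\otimes\nu$.
\item $\Wc(\pi)=1$ exactly when $\pi=(\mathrm{id},f)_\#\mu$ for a Borel map $f:\X\to\X$.
\end{enumerate}
\end{theorem}

The idea is as follows. Send two points $y,y'$ to independent destinations with law $\nu$, and let them trade destinations whenever this lowers the total cost. The expected saving per point is
\begin{equation}\label{eq:g}
g(y,y'):=\frac12\int\big[d(y,z)+d(y',z')-d(y,z')-d(y',z)\big]^+\,\nu(dz)\,\nu(dz').
\end{equation}
Let $\kappa_\pi:=\int\pi_x\otimes\pi_x\,\mu(dx)\in\Pi(\nu,\nu)$ be the law of two conditionally independent copies of $Y$ given $X$. Trading preserves the marginals, so we will obtain
\begin{equation}\label{eq:key}
A(\pi)+\int g(y,y')\,\kappa_\pi(dy,dy')\le D(\pi).
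\end{equation}
Distinct points of $\supp\nu$ have a positive saving. Thus $\Wc(\pi)=1$ forces the two copies of $Y$ to agree.

The companion result in \cite{Wie} concerns the adapted Wasserstein distance between $\pi\in\Pi(\mu,\nu)$ and $\tilde\pi\in\Pi(\tilde\mu,\tilde\nu)$,
\[
\AW(\pi,\tilde\pi)=\inf_{\gamma\in\Pi(\mu,\tilde\mu)}\int\big[d(x,\tilde x)+\W(\pi_x,\tilde\pi_{\tilde x})\big]\,\gamma(dx,d\tilde x).
\]

\begin{theorem}[{\cite[Theorem 2.3]{Wie}}]\label{thm:plugin}
If $\AW(\pi,\hat\pi^N)\to0$ almost surely, or in probability, then $\Wc(\hat\pi^N)\to\Wc(\pi)$ in the same sense.
\end{theorem}

Here an estimator may be given any value on the event that its denominator is zero or infinite.

Section \ref{sec:discussion} compares our argument with earlier ones. Section \ref{sec:proof} contains the whole proof of Theorem \ref{thm:main} and uses only the definitions above. Section \ref{sec:estimator} deals with estimation and Section \ref{sec:outlook} with a remaining question. Two supplementary results are proved in the appendix.

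\section{Discussion and literature review}\label{sec:discussion}

We begin with the wording of (iii). In the arXiv version of \cite{Wie} the condition reads $\nu=f_\#\mu$. This must be understood as saying that $f$ induces the coupling $\pi$:

\begin{example}
If $\mu=\nu$ and $\pi=\mu\otimes\mu$, then $\nu=\mathrm{id}_\#\mu$, although $\Wc(\pi)=0$.
\end{example}

Our formulation is the one established by the proof in \cite{Wie} and quoted in \cite[Proposition 3]{CL}.

That proof obtains (i) from the product coupling $\pi_x\otimes\nu$. For (iii) it invokes the theorem that optimal plans have cyclically monotone support, and observes that the pairs $(y,y')$ and $(y',y)$ violate this property when $y\ne y'$. Nies, Staudt and Munk \cite{NSM} recover the coefficient as a limiting case of their transport correlations. Borgonovo, Figalli, Plischke and Savar\'e \cite{BFPS} allow more general costs and base (iii) on strict convexity of the transport cost along mixtures of Dirac masses; see also \cite{BFGPS} and \cite[Section 4.2]{CL}. One can also deduce (iii) quickly from Kantorovich--Rubinstein duality, once the dual problem is known to have a maximiser.

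Cyclical monotonicity of optimal plans has two standard proofs, by duality and by local modification of the plan; see \cite[Section 3.1]{DKW} and \cite[Theorem 2.3]{GM}. The second is elementary. Even for a cycle of length two, however, it requires choosing a violating pair and small neighbourhoods, restricting the plan to them, and rerouting an amount of mass small enough to keep the plan nonnegative. The coupling of Section \ref{sec:proof} makes all profitable exchanges at once, so these steps disappear. It is an average of probability measures, and its marginals can be read off.

Its ingredients are not new. Averaging optimal matchings of small samples gives the minibatch transport plan of Fatras et al., who record for discrete marginals that it is a coupling \cite[Proposition 1]{Fat}. The configuration at which we test the integrand of \eqref{eq:g} is Wiesel's two-cycle. Conditionally independent copies are a standard device in this area, see e.g.\ \cite{DGS}. Our contribution is the observation that batches of size one give the denominator of $\Wc$, while batches of size two already settle the equality case. We have not found this argument or \eqref{eq:key} in the literature.

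The remainder in \eqref{eq:key} also gives a stable version of (iii).

\begin{corollary}\label{cor:stable}
Every $\pi\in\Pi(\mu,\nu)$ satisfies
\[
\int g(y,y')\,\kappa_\pi(dy,dy')\le D(\pi)\big(1-\Wc(\pi)\big)\le\int d(y,y')\,\kappa_\pi(dy,dy').
\]
If the laws $\pi^n$ all have second marginal $\nu$, then $\Wc(\pi^n)\to1$ if and only if $\int d(y,y')\,\kappa_{\pi^n}(dy,dy')\to0$.
\end{corollary}

In Euclidean space the second inequality says that the distance-based coefficient of \cite{DGS} is at most $\Wc(\pi)$. This removes the factor $2$ in \cite[Lemma 3.4]{Wie}.

\section{Two-point matchings and the extreme values of the Wasserstein correlation}\label{sec:proof}

\begin{lemma}\label{lem:match}
For $\rho,\nu\in\Prob(\X)$ and $g$ as in \eqref{eq:g},
\[
\W(\rho,\nu)+\int g(y,y')\,\rho(dy)\,\rho(dy')\le\int d(y,z)\,\rho(dy)\,\nu(dz).
\]
\end{lemma}

\begin{proof}
Take four independent variables $Y,Y'\sim\rho$ and $Z,Z'\sim\nu$. The two ways of matching them cost
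\[
S=d(Y,Z)+d(Y',Z'),\qquad T=d(Y,Z')+d(Y',Z).
\]
Let $M=\frac12(\delta_{(Y,Z)}+\delta_{(Y',Z')})$ if $S\le T$, and $M=\frac12(\delta_{(Y,Z')}+\delta_{(Y',Z)})$ otherwise. In both cases $M$ has marginals $\frac12(\delta_Y+\delta_{Y'})$ and $\frac12(\delta_Z+\delta_{Z'})$. Hence $\E[M(\cdot)]\in\Pi(\rho,\nu)$, and $\W(\rho,\nu)\le\frac12\E\min(S,T)$. Now take expectations in $\min(S,T)+(S-T)^+=S$ and divide by two.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Apply Lemma \ref{lem:match} to $\rho=\pi_x$ and integrate against $\mu$. Since $\int\pi_x\,\mu(dx)=\nu$, this gives \eqref{eq:key}. In particular $0\le A(\pi)\le D(\pi)$.

(ii) We have $\W(\rho,\nu)=0$ only for $\rho=\nu$, because $|\int h\,d\rho-\int h\,d\nu|\le\W(\rho,\nu)$ for all bounded $1$-Lipschitz $h$. So $A(\pi)=0$ is equivalent to $\pi_x=\nu$ for $\mu$-a.e.\ $x$, that is, to $\pi=\mu\otimes\nu$.

(iii) Let $y\ne y'$ lie in $\supp\nu$. The integrand in \eqref{eq:g} is continuous and nonnegative, and it equals $2d(y,y')>0$ at the point $(z,z')=(y',y)$ of $\supp(\nu\otimes\nu)$. Hence $g(y,y')>0$.

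If $\Wc(\pi)=1$, then $g=0$ $\kappa_\pi$-a.s.\ by \eqref{eq:key}. Both marginals of $\kappa_\pi$ are $\nu$, so $y=y'$ $\kappa_\pi$-a.s. Thus the Borel set
\[
G=\{x:(\pi_x\otimes\pi_x)(y=y')=1\}
\]
has full $\mu$-measure. For $x\in G$ we have $\int\pi_x(\{y\})\,\pi_x(dy)=1$, so $\pi_x$ is a Dirac mass $\delta_{f(x)}$. Extend $f$ by a constant outside $G$. Then $f$ is Borel, since $G\cap f^{-1}(B)=\{x\in G:\pi_x(B)=1\}$ for Borel $B$, and $\pi=(\mathrm{id},f)_\#\mu$.

Conversely, if $\pi_x=\delta_{f(x)}$ for $\mu$-a.e.\ $x$, then $\pi_x\otimes\nu$ is the only coupling of $\pi_x$ and $\nu$. Integrating its cost gives $A(\pi)=D(\pi)$.
\end{proof}

\begin{remark}
Parts (i) and (iii) use only that the cost is continuous, nonnegative and zero exactly on the diagonal. Replacing $d$ by $d^p$, and using $\W_p\ge\W$ in (ii), therefore proves the theorem for the $p$-Wasserstein correlations of \cite{Wie}, whenever $p\ge1$ and $\nu$ has a finite $p$-th moment.
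\end{remark}

\section{Plug-in estimators and their consistency}\label{sec:estimator}

For completeness we include the proof of Theorem \ref{thm:plugin}. It is the triangle inequality argument of \cite{Wie}, see also \cite[Proposition 1.1]{AW}, and we claim no novelty for it. It uses convexity of the transport cost \cite[Theorem 4.8]{Vil}: for measurable families $(\rho_t),(\tilde\rho_t)$ in $\Prob(\X)$ and a probability measure $\lambda$,
\[
\W\Big(\int\rho_t\,\lambda(dt),\int\tilde\rho_t\,\lambda(dt)\Big)\le\int\W(\rho_t,\tilde\rho_t)\,\lambda(dt).
\]

\begin{proof}[Proof of Theorem \ref{thm:plugin}]
Let $\tilde\pi\in\Pi(\tilde\mu,\tilde\nu)$ with $\AW(\pi,\tilde\pi)<\infty$. Convexity gives $\W(\nu,\tilde\nu)\le\AW(\pi,\tilde\pi)$, so $\tilde\nu$ has a finite first moment. Integrate
\[
|\W(\pi_x,\nu)-\W(\tilde\pi_{\tilde x},\tilde\nu)|\le\W(\pi_x,\tilde\pi_{\tilde x})+\W(\nu,\tilde\nu)
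\]
against a coupling of $\mu$ and $\tilde\mu$. Likewise integrate $|d(y,z)-d(\tilde y,\tilde z)|\le d(y,\tilde y)+d(z,\tilde z)$ against two independent copies of a coupling of $\nu$ and $\tilde\nu$. Taking infima yields
\begin{equation}\label{eq:lip}
\max\big\{|A(\pi)-A(\tilde\pi)|,\,|D(\pi)-D(\tilde\pi)|\big\}\le2\,\AW(\pi,\tilde\pi).
\end{equation}
Since $D(\pi)>0$, the claim follows.
\end{proof}

To obtain a concrete estimator, \cite{Wie} relies on the $\AW$-consistency of the adapted empirical measure on a cube \cite{BBBW}, later extended to Euclidean space in \cite{AH}. Partition estimators are also studied in \cite{BFPS}. If only $\Wc(\pi)$ is to be estimated, one can argue directly on any Polish space.

Let $(X^n,Y^n)_{n\ge1}$ be i.i.d.\ with law $\pi$. Let $\Phi^N$ be a finite Borel partition of $\X$, let $G^N(x)$ be the cell containing $x$, and let $\varphi^N$ map each cell to one of its points. Put
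\[
\hat\pi^N:=\frac1N\sum_{n=1}^N\delta_{(\varphi^N(X^n),\,Y^n)}.
\]

\begin{theorem}\label{thm:partition}
If $|\Phi^N|/N\to0$ and $\diam G^N(x)\to0$ for every $x$, then $\Wc(\hat\pi^N)\to\Wc(\pi)$ almost surely.
\end{theorem}

Such partitions always exist: take the one generated by the first $\lfloor\frac12\log_2N\rfloor$ sets of a countable base. The estimator of \cite{Wie} on a cube also rounds the $Y^n$. This moves $\hat\pi^N$ by at most the largest cell diameter in $\AW$, so by \eqref{eq:lip} the proof covers that estimator too when the mesh tends to zero.

\section{Outlook}\label{sec:outlook}

We have not revisited the convergence rates or the independence test of \cite{Wie}. A question closer to our argument is how fast $\kappa_\pi$ concentrates near the diagonal as $\Wc(\pi)\to1$. The answer must depend on $\nu$. Indeed, split $2n$ points into $n$ pairs and use the discrete metric. Let $\mu=\nu$ be uniform, and let $\pi_x$ be uniform on the pair containing $x$. Then $\Wc(\pi)=(2n-2)/(2n-1)$, whereas $\kappa_\pi(y\ne y')=1/2$. It would be interesting to know for which $\nu$ the bound \eqref{eq:key} gives the correct order.

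\begin{thebibliography}{99}

\bibitem{AH} B. Acciaio and S. Hou. Convergence of adapted empirical measures on $\mathbb{R}^d$. arXiv:2211.10162.

\bibitem{AW} J. Ansari and J. Wiesel. Dependence measures via adapted optimal transport: stability and rates of convergence. arXiv:2606.07354.

\bibitem{BBBW} J. Backhoff, D. Bartl, M. Beiglb\"ock and J. Wiesel. Estimating processes in adapted Wasserstein distance. \emph{Ann. Appl. Probab.} 32, 2022.

\bibitem{BFGPS} E. Borgonovo, A. Figalli, P. Ghosal, E. Plischke and G. Savar\'e. Convexity and measures of statistical association. \emph{J. R. Stat. Soc. Ser. B}, 2025.

\bibitem{BFPS} E. Borgonovo, A. Figalli, E. Plischke and G. Savar\'e. Global sensitivity analysis via optimal transport. \emph{Management Science} 71(5), 2025.

\bibitem{CL} M. Catalano and H. Lavenant. Measures of dependence based on Wasserstein distances. arXiv:2510.06034.

\bibitem{Cha} S. Chatterjee. A new coefficient of correlation. \emph{J. Amer. Statist. Assoc.} 116, 2021.

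\bibitem{DGS} N. Deb, P. Ghosal and B. Sen. Measuring association on topological spaces using kernels and geometric graphs. arXiv:2010.01768.

\bibitem{DKW} L. De Pascale, A. Kausamo and K. Wyczesany. 60 years of cyclic monotonicity: a survey. arXiv:2308.07682.

\bibitem{Dev} L. Devroye. Exponential inequalities in nonparametric estimation. In \emph{Nonparametric Functional Estimation and Related Topics}. Kluwer, 1991.

\bibitem{Fat} K. Fatras, Y. Zine, R. Flamary, R. Gribonval and N. Courty. Learning with minibatch Wasserstein: asymptotic and gradient properties. \emph{AISTATS}, 2020. arXiv:1910.04091.

\bibitem{GM} W. Gangbo and R. J. McCann. The geometry of optimal transportation. \emph{Acta Math.} 177, 1996.

\bibitem{McD} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}. Cambridge University Press, 1989.

\bibitem{NSM} T. G. Nies, T. Staudt and A. Munk. Transport dependency: optimal transport based dependency measures. arXiv:2105.02073.

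\bibitem{Vil} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{Wie} J. Wiesel. Measuring association with Wasserstein distances. \emph{Bernoulli} 28, 2022. arXiv:2102.00356.

\end{thebibliography}

\appendix
\section{Remaining proofs}

\begin{proof}[Proof of Corollary \ref{cor:stable}]
The first inequality is \eqref{eq:key}. For the second, integrate $\W(\delta_y,\nu)\le\W(\delta_y,\pi_x)+\W(\pi_x,\nu)$ against $\pi(dx,dy)$. This also proves the ``if'' part of the last claim.

Suppose now that $\Wc(\pi^n)\to1$, so that $\int g\,d\kappa_{\pi^n}\to0$. Given $\varepsilon,\eta>0$, choose a compact $K\subseteq\supp\nu$ with $\nu(K)\ge1-\eta$. The function $g$ is Lipschitz by the triangle inequality, and it is positive on the compact set $K^2\cap\{d\ge\varepsilon\}$. So it is at least some $m>0$ there, and
\[
\kappa_{\pi^n}(d\ge\varepsilon)\le2\eta+\frac1m\int g\,d\kappa_{\pi^n}.
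\]
As $\eta$ is arbitrary, $\kappa_{\pi^n}(d\ge\varepsilon)\to0$. Finally, $d(y,y')\le d(y,x_0)+d(y',x_0)$ for a fixed $x_0$, and all marginals equal $\nu$. Hence $d$ is uniformly integrable under the $\kappa_{\pi^n}$, and its integrals tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:partition}]
We show that $A(\hat\pi^N)\to A(\pi)$ and $D(\hat\pi^N)\to D(\pi)$ almost surely. For these two statements $\nu$ is allowed to be a Dirac mass.

We first reduce to finitely supported $\nu$. Let $q$ map each point to the first nearest one among the first $k$ terms of a dense sequence. Given $\varepsilon>0$, dominated convergence gives $\int d(y,q(y))\,\nu(dy)<\varepsilon$ for large $k$. Applying $q$ to the second coordinate moves $\pi$ by at most $\varepsilon$ in $\AW$, as one sees by coupling the first coordinates identically. It moves $\hat\pi^N$ by at most $\frac1N\sum_{n\le N}d(Y^n,q(Y^n))$, which is almost surely eventually below $\varepsilon$. By \eqref{eq:lip} we may therefore assume that $\nu$ is carried by a finite set $F$, of diameter $\Delta$ say. The empirical law $\hat\nu^N$ of the $Y^n$ then converges to $\nu$ in total variation almost surely, which settles $D$.

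Identify measures on $F$ with vectors, and let $|\cdot|$ be the $\ell^1$-norm. Leaving common mass in place shows that $\W(\rho,\rho')\le\Delta|\rho-\rho'|$ for probability vectors. Put $\psi(u)=|u|\,\W(u/|u|,\nu)$ for nonzero $u\ge0$, and $\psi(0)=0$. Then
\[
|\psi(u)-\psi(v)|\le\Delta\big||u|-|v|\big|+\Delta\Big|\frac{|v|}{|u|}u-v\Big|\le3\Delta|u-v|\qquad(u\ne0).
\]
For $G\in\Phi^N$ let $u_G=\pi(G\times\cdot)$ and $\hat u_G=\hat\pi^N(G\times\cdot)$, and let $\pi_G=u_G/\mu(G)$ if $\mu(G)>0$. Set $R_N=\sum_G|\hat u_G-u_G|$. Comparing $A(\hat\pi^N)$ successively with $\sum_G\psi(\hat u_G)$, $\sum_G\psi(u_G)$ and $A(\pi)$ gives
\[
|A(\hat\pi^N)-A(\pi)|\le\W(\hat\nu^N,\nu)+3\Delta R_N+\Delta\int|\pi_{G^N(x)}-\pi_x|\,\mu(dx).
\]

The first term tends to zero almost surely. For the third, note that averaging over the cells of $\Phi^N$ is a contraction of $L^1(\mu)$. Because the cells shrink, it converges to the identity on bounded continuous functions, and so by density on all of $L^1(\mu)$. Apply this to $x\mapsto\pi_x(\{y\})$ for each $y\in F$.

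For $R_N$ we use the classical histogram argument, cf.\ \cite{Dev}. The binomial variance bound and the Cauchy--Schwarz inequality give
\[
\E R_N\le\sum_{G\in\Phi^N}\sum_{y\in F}\sqrt{\frac{u_G(\{y\})}{N}}\le\sqrt{\frac{|F|\,|\Phi^N|}{N}}\longrightarrow0.
\]
McDiarmid's inequality \cite{McD} states that a function of $N$ independent variables, which changes by at most $c$ when one variable is changed, exceeds its mean by $t>0$ or more with probability at most $\exp(-2t^2/(Nc^2))$. For $R_N$ we may take $c=2/N$, so the bound is $\exp(-Nt^2/2)$. By the Borel--Cantelli lemma, $R_N\to0$ almost surely.
\end{proof}

\end{document}
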